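# A RANDOMIZED EXTENDED DAI–LIAO CONJUGATE GRADIENT METHOD WITH GENERIC CONVERGENCE TO LOCAL MINIMIZERS OF MORSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Abstract. Arazm, Babaie–Kafaki and Ghanbari proved that their extended Dai–Liao method satisfies $\liminf\|g_k\|=0$ without convexity. We strengthen this conclusion to second order. The method is neither restarted nor truncated. Only two scalars are randomized, the Wolfe steplength and the Dai–Liao parameter, and the constants of the method are restricted to $\rho\ge1/2$ and $0<r<2/3$. The objective function is assumed to have a bounded level set, a locally Lipschitz Hessian and nondegenerate stationary points. If the starting point and direction have a joint density, then the iterates converge R–linearly to a strict local minimizer with probability one. If the function is also analytic, with simple Hessian eigenvalues at its stationary points, the steepest descent starting direction suffices. From every nonstationary starting point, the limit is then almost surely a strict local minimizer on the smallest affine subspace that contains this point and is invariant under the gradient flow.

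## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and possibly nonconvex, and consider the problem

$$\min_{x\in\mathbb R^n}f(x).$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method starts from a point $x_0$ and a descent direction $d_0$, usually $d_0=-g_0$, and sets

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad d_{k+1}=-g_{k+1}+\beta_kd_k,\quad k=0,1,\ldots \tag{1.1}$$

Dai and Liao ([6]) introduced the parameter

$$\beta_k^{DL}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-t\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t\ge0.$$

With $t=\rho\|y_k\|^2/s_k^Ty_k$, it gives the parameter of Dai and Kou ([5]) for $\rho=1$ and that of Hager and Zhang ([7]) for $\rho=2$.

Several authors have replaced $y_k$ by a vector taken from a modified secant equation. Yabe and Takano ([23]) brought in function values in this way. Zhou and Zhang ([25]) used the equation of Li and Fukushima ([12]) to dispense with convexity. Arazm, Babaie–Kafaki and Ghanbari ([2]) combined both modifications in the extended Dai–Liao (EDL) method. Their main result, [2, Theorem 3.2], assumes a bounded level set, a Lipschitz gradient, Wolfe steps, bounded $t$ and sufficient descent, and concludes that

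$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$

First order convergence theorems for related methods are given in [16, 24].

Relation (1.2) does not distinguish a minimizer from a saddle point. More is known for simpler methods. Gradient descent with a small constant steplength avoids strict saddle points from almost every starting point ([10]). O'Neill and Wright ([17]) proved this for the heavy–ball method with constant coefficients, provided that the initial momentum is also random. Muşat and Boumal treated prescribed variable steplengths ([14]), as well as a backtracking rule under which the steplength of a convergent run is eventually constant ([13]). Other second order guarantees rely on random vectors added to the iterates ([9]) or on Hessian–vector products ([21]).

The stable manifold arguments of [10, 13, 14, 17] do not carry over to the EDL method. Near a stationary point, $\alpha_k$ and $\beta_k$ depend on the directions of $g_k$ and $d_k$, so the iteration is not a small perturbation of a linear map. We are not aware of a published saddle avoidance theorem for a method of Dai–Liao type.

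Here, we replace (1.2) by almost sure R–linear convergence of the whole sequence to a strict local minimizer. The search directions are those of [2], and every step satisfies the Wolfe conditions. In return, we randomize the steplength and the parameter $t$, restrict the constants as in (2.5), and assume a locally Lipschitz Hessian that is nonsingular at the stationary points. Theorem 3.6 treats a random pair $(x_0,d_0)$. Theorem 4.2 treats $d_0=-g_0$ and an arbitrary deterministic $x_0$, for analytic functions with simple Hessian eigenvalues at the stationary points. In that case the exceptional starting points of a bounded level set lie in finitely many proper affine subspaces.

Section 2 describes the method and its descent properties. Sections 3 and 4 contain the two convergence theorems, and Section 5 concludes the paper.

## 2. A randomized extended Dai–Liao conjugate gradient method

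The EDL method of [2] uses the vector

$$z_k=y_k+\nu_ks_k,\qquad \nu_k=\xi\frac{\max\{\theta_k,0\}}{\|s_k\|^2}+C\|g_k\|^r, \tag{2.1}$$

where $\theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1})$. Its CG parameter is

$$\beta_k=\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-t_k\frac{g_{k+1}^Ts_k}{d_k^Tz_k},\qquad t_k=\rho_k\frac{\|z_k\|^2}{s_k^Tz_k}. \tag{2.2}$$

The steplengths satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k, \tag{2.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

The run stops if a gradient vanishes. Throughout the paper, the constants satisfy

$$\xi\ge0,\quad C>0,\quad 0<r<\tfrac23,\quad \rho\ge\tfrac12,\quad 0<\delta<\tfrac12,\quad \delta<\sigma<1. \tag{2.5}$$

It remains to choose $\rho_k$ and $\alpha_k$. Fix any $\eta\in(0,1]$ and put $\eta_k=\eta/(k+1)^2$. Let $e_k=d_k/\|d_k\|$, and let $h_k$ be any curvature estimate, computed from the history up to $(x_k,d_k)$, such that

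$$|h_k-e_k^T\nabla^2f(x_k)e_k|\le\Lambda\|g_k\|. \tag{2.6}$$

Here $\Lambda$ is a deterministic constant for $x_k$ in any given bounded set. If the Hessian is locally Lipschitz, quadratic interpolation gives such an estimate from one additional function value:

$$h_k=2\big(f(x_k+\|g_k\|e_k)-f_k-\|g_k\|\,g_k^Te_k\big)/\|g_k\|^2 .$$

Iteration $k$ then proceeds as follows, each uniform variable being independent of everything that precedes it.

1. Draw $\kappa_k$ uniformly from $[\eta_k,2\eta_k]$. If $h_k>0$ and the *trial steplength* $(1+\kappa_k)(-g_k^Td_k)/(h_k\|d_k\|^2)$ satisfies (2.3) and (2.4), take it as $\alpha_k$.
2. Otherwise, choose a Wolfe steplength $\alpha_k$ by any rule whose conditional distribution is absolutely continuous.
3. Draw $\rho_k$ uniformly from $[\rho,\rho+\eta_k]$ and apply (1.1) and (2.2).

For the second item, one may find a Wolfe step for slightly stricter constants and sample from shrinking intervals around it until (2.3) and (2.4) hold.

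We use the notation

$$\ell_k=\|s_k\|,\quad a_k=-g_k^Te_k,\quad b_k=g_{k+1}^Te_k,\quad c_k=\frac{a_k}{\|g_k\|},\quad M_k=\frac{s_k^Tz_k}{\ell_k^2},\quad \omega_k=\frac{\|z_k\|}{\ell_kM_k}.$$

If $d_k$ is a descent direction, then (2.4) gives $M_k>0$, and $\omega_k\ge1$. Moreover,

$$d_{k+1}=-g_{k+1}+B_ke_k,\qquad B_k=\beta_k\|d_k\|=\frac{g_{k+1}^Tz_k}{\ell_kM_k}-\rho_k\omega_k^2b_k. \tag{2.7}$$

The first inequality below is contained in [2, Theorem 2.1].

THEOREM 2.1. *For every $k\ge0$ with $g_{k+1}\ne0$,*

$$-g_{k+1}^Td_{k+1}\ge\tfrac12\|g_{k+1}\|^2,\qquad |\beta_k|\,\|d_k\|\le\|d_{k+1}\|, \tag{2.8}$$

$$c_{k+1}\ge\frac1{10(2+\rho_k)\omega_k},\qquad \frac{\|d_{k+1}\|}{\|g_{k+1}\|}\le10(2+\rho_k)^2\omega_k^2c_{k+1}. \tag{2.9}$$

PROOF. Put $G=\|g_{k+1}\|$ and $\varsigma=\omega_k|b_k|/G$. By (2.7) and $\rho_k\ge1/2$,

$$-g_{k+1}^Td_{k+1}\ge(1-\varsigma+\varsigma^2/2)G^2\ge\max\{1/2,\ (1+\varsigma)^2/10\}\,G^2 .$$

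Hence $B_k^2=\|d_{k+1}+g_{k+1}\|^2\le\|d_{k+1}\|^2$, which proves (2.8). Formula (2.7) also gives $\|d_{k+1}\|\le(2+\rho_k)\omega_k(1+\varsigma)G$. Therefore $c_{k+1}\ge(1+\varsigma)/(10(2+\rho_k)\omega_k)$. The last two inequalities imply (2.9). □

REMARK 2.2. Some restriction on the Wolfe step is needed for a second order result. For $f(x)=(x^2-1)^2$ and $\delta\le1/5$, the step from any $x_0$ near $3$ to the local maximizer $0$ satisfies (2.3) and (2.4).

## 3. Global convergence to local minimizers

We make the following assumptions. If $x_0$ is random, they are required almost surely.

Assumption A1: The level set $\mathcal L=\{x:\ f(x)\le f(x_0)\}$ is bounded.

Assumption A2: The function $f$ is twice differentiable on $\mathbb R^n$, and $\nabla^2f$ is locally Lipschitz.

Assumption A3: The Hessian is nonsingular at every stationary point in $\mathcal L$.

By Sard's theorem, A3 holds for $f(x)-v^Tx$ for almost every vector $v$.

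Lemmas 3.1–3.4 are deterministic statements about one infinite run under A1–A3. We write $A_k\lesssim A_k'$ if $A_k$ is at most a constant multiple of $A_k'$ for all large $k$, and $A_k\asymp A_k'$ if this holds in both directions. The letter $c$ without a subscript denotes positive constants. The first lemma adapts the finite length argument of Łojasiewicz (see [1]).

LEMMA 3.1. *The iterates converge to a stationary point $x^*$. With $\Delta_k=f_k-f(x^*)$ and $\gamma_k=\Delta_k^{r/2}$,*

$$\Delta_k\lesssim\|g_k\|^2,\qquad c_{k+1}\gtrsim M_k\gtrsim\gamma_k,\qquad \sup_{j\ge k}\|x_j-x^*\|=o(\gamma_k). \tag{3.1}$$

PROOF. The iterates remain in $\mathcal L$. The error bound for the trapezoidal rule gives $\theta_k=O(\ell_k^3)$, so

$$\nu_k=O(\ell_k+\|g_k\|^r),\qquad \|z_k\|\lesssim\ell_k,\qquad \omega_k\lesssim1/M_k. \tag{3.2}$$

By (2.9), $c_{k+1}\gtrsim M_k\ge C\|g_k\|^r$. The Wolfe conditions give $f_k-f_{k+1}\ge\delta a_k\ell_k\gtrsim a_k^2$, so $a_k\to0$. Since $a_{k+1}\gtrsim\|g_{k+1}\|\|g_k\|^r$, we obtain (1.2).

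Put $\Delta_k=f_k-\lim f_j>0$. If $\|g_k\|^2/\Delta_k\to0$ along a subsequence, then a further subsequence converges to a stationary point with value $\lim f_j$. This contradicts A3. Thus $\Delta_k\lesssim\|g_k\|^2$, and so $M_k\gtrsim\gamma_k$ and $c_k\gtrsim\gamma_k$. Now (2.3) yields

$$\|g_k\|\ell_k\lesssim(\Delta_k-\Delta_{k+1})\Delta_k^{-r/2},\qquad \ell_k\lesssim(\Delta_k-\Delta_{k+1})\Delta_k^{-(1+r)/2}.$$

For $0<s<1$ we have $\sum_{j\ge k}(\Delta_j-\Delta_{j+1})\Delta_j^{-s}\le\Delta_k^{1-s}/(1-s)$. Hence $\sum\ell_k<\infty$, and the limit $x^*$ is stationary by (1.2). By A3, $\|x_j-x^*\|\asymp\|g_j\|$, so

$$\|x_k-x^*\|^2\le2\sum_{j\ge k}\|x_j-x^*\|\ell_j\lesssim\Delta_k^{1-r/2}.$$

The right side is decreasing, and it is $o(\gamma_k^2)$ because $r<2/3$. □

From now on we translate $x^*$ to the origin and put $H=\nabla^2f(0)$. This matrix may be indefinite. The next lemma shows that the directions nevertheless stay away from the cone $d^THd\le0$.

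LEMMA 3.2. *The trial steplength is accepted for all large $k$, and*

$$\|d_k\|\asymp\|g_k\|\asymp\|x_k\|,\qquad d_k^THd_k\asymp-g_k^Td_k\asymp\|x_k\|^2,\qquad\alpha_k\asymp1. \tag{3.3}$$

*Moreover, there is $\tau\in(0,1)$ such that $\|x_j\|\lesssim\tau^{j-k}\|x_k\|$ uniformly for $j\ge k$.*

PROOF. Put $m_k=e_k^THe_k$ and $\bar m_k=(a_k+b_k)/\ell_k=M_k-\nu_k$. From (3.1) and (2.4),

$$y_k/\ell_k=He_k+o(\gamma_k),\qquad m_k=\bar m_k+o(\gamma_k),\qquad \bar m_k\ge(1-\sigma)a_k/\ell_k. \tag{3.4}$$

*Step 1.* Consider a subsequence on which $\bar m_k\gtrsim\gamma_k$. There $h_k=\bar m_k(1+o(1))$ by (2.6), so the trial step has length $O(\ell_k)$ by (3.4). The second derivative of $f$ along this step is therefore $h_k(1+o(1))$. Hence the slope at the trial point is $o(a_k)$, and the decrease of $f$ is $1/2+o(1)$ times its linear prediction. Since $\delta<1/2$, the trial is eventually accepted, and $b_k=o(a_k)$.

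On a subsequence with $\bar m_k=o(\gamma_k)$, we have instead $|b_k|\lesssim\bar m_k\ell_k$ and $\bar m_k=o(M_k)$. Together the two cases show that, along the whole sequence,

$$b_k=o(M_k\ell_k). \tag{3.5}$$

*Step 2.* We claim that on any subsequence with $M_k\to0$ and $\ell_k\lesssim\|g_{k+1}\|$,

$$g_{k+1}^THe_k=o(\|g_{k+1}\|),\qquad c_{k+1}/M_k\to\infty. \tag{3.6}$$

By (2.7) and (3.5), $B_kM_k=g_{k+1}^THe_k+o(\|g_{k+1}\|)$. Suppose that $|B_k|M_k\gtrsim\|g_{k+1}\|$ on a further subsequence. Then $\|d_{k+1}\|=|B_k|(1+o(1))$. Since $m_k\le M_k(1+o(1))$,

$$d_{k+1}^THd_{k+1}=g_{k+1}^THg_{k+1}-2B_kg_{k+1}^THe_k+B_k^2m_k\le-(1-o(1))B_k^2M_k .$$

So $m_{k+1}\le-(1-o(1))M_k$, whereas (3.4) gives $m_{k+1}\ge-o(\gamma_k)$. This contradicts (3.1). Thus $B_kM_k=o(\|g_{k+1}\|)$. Both claims follow, the second because $c_{k+1}\ge\|g_{k+1}\|/(2\|d_{k+1}\|)$.

*Step 3.* Suppose that $\ell_k/\|g_k\|\to\infty$ on a subsequence. There $g_{k+1}=\ell_k(He_k+o(1))$, and $M_k\to0$ by (3.2) and (3.5). As $H$ is nonsingular, this contradicts the first part of (3.6). Hence $\ell_k\lesssim\|g_k\|$, and so $\bar m_k\gtrsim c_k\gtrsim\gamma_k$. By Step 1, all trials are eventually accepted. Also,

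$$m_{k+1}\gtrsim c_{k+1}\gtrsim M_k\gtrsim m_k>0. \tag{3.7}$$

In particular, there is $A\ge1$ with $0<m_k\le Am_{k+1}$ for all $k$ beyond some index $k_1$.

*Step 4.* Suppose that $\liminf m_k=0$. Let $j\to\infty$ through the indices for which $m_j<m_k$ whenever $k_1\le k<j$. Fix $i\ge1$ and put $k=j-i$. Both $m_k$ and $m_{k+1}$ lie in $[m_j,A^im_j]$. By (3.7), $M_k\to0$ and $c_{k+1}/M_k$ is bounded. Step 2 therefore forces $\|g_{k+1}\|=o(\ell_k)$.

For $i\ge2$, this conclusion also applies to $k+1$. It gives $g_{k+1}=-\ell_{k+1}(He_{k+1}+o(1))$, and so $g_{k+1}^THe_{k+1}\le-c\|g_{k+1}\|$. The ratio $R=\|d_{k+1}\|/\|g_{k+1}\|\ge1/(2c_{k+1})$ tends to infinity. Since $B_ke_k=d_{k+1}+g_{k+1}$,

$$\Big(1-\frac2R\Big)m_k\le\frac{B_k^2m_k}{\|d_{k+1}\|^2}=\frac{(d_{k+1}+g_{k+1})^TH(d_{k+1}+g_{k+1})}{\|d_{k+1}\|^2}\le m_{k+1}-\frac cR .$$

By (2.9), (3.2) and (3.7), $R\lesssim m_{k+1}/m_k^2$. As $m_k\to0$, we get $m_{k+1}-m_k\gtrsim m_k^2/m_{k+1}$. Hence $m_{k+1}\ge(1+c)m_k$ for large $j$, with $c$ independent of $i$. For a large fixed $i$ this gives $m_{j-i}\le(1+c)^{1-i}Am_j<m_j$, contrary to the choice of $j$.

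Thus $m_k\gtrsim1$, and (3.3) follows from Theorem 2.1 and the formula for the trial steplength. Finally, $\Delta_k-\Delta_{k+1}\gtrsim\|g_k\|^2\gtrsim\Delta_k$. So $\Delta_k\asymp\|x_k\|^2$ and $\Delta_{k+1}\le(1-c)\Delta_k$, which gives the last assertion. □

We record some consequences. Put $q_k=\|g_{k+1}\|/\|g_k\|$. By (2.8) and (3.3), $|\beta_k|\lesssim q_k\lesssim1$. Both $\|x_k\|$ and $\nu_k$ decay geometrically, so they are $O(\eta_k)$. The trial steplength and the identity $d_{k+1}^Tz_k=-t_kg_{k+1}^Ts_k$ give

$$|g_{k+1}^Td_k|+|d_{k+1}^THd_k|\lesssim\eta_k\|g_k\|^2,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{-g_k^Td_k}+O(\eta_k). \tag{3.8}$$

We insert these estimates in the identities

$$g_k^Td_k=-\|g_k\|^2+\beta_{k-1}g_k^Td_{k-1},\qquad g_{k+1}^Tg_k=-g_{k+1}^Td_k+\beta_{k-1}(g_k+y_k)^Td_{k-1}.$$

The result is

$$\big|g_k^Td_k+\|g_k\|^2\big|+|g_{k+1}^Tg_k|\lesssim\frac{\eta_k}{q_{k-1}}\|g_k\|^2,\qquad \beta_k=q_k^2+O\Big(\frac{\eta_k}{q_{k-1}}\Big). \tag{3.9}$$

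Extending an example of Crowder and Wolfe ([4]), Powell ([18]) showed that on a convex quadratic the CG method with an arbitrary downhill starting direction either terminates or converges only linearly. We need a perturbed form of this alternative. The almost conserved quantity in its proof is modeled on the integrals of the discrete Neumann system ([19]).

LEMMA 3.3. *Either*

$$\text{(L)}\quad\inf_kq_k>0,\qquad\text{or}\qquad\text{(S)}\quad\|x_k\|\le e^{-ck\log k}\ \text{ for all large }k.$$

PROOF. Put $v_k=g_k/\|g_k\|$, $\hat a_k=1/\alpha_k+\beta_{k-1}/\alpha_{k-1}$ and $\hat b_k=-q_k/\alpha_k$. With $w^+=\hat b_kv_{k+1}$ and $w^-=\hat b_{k-1}v_{k-1}$, define

$$\varepsilon_k=\|(H-\hat a_kI)v_k-w^+-w^-\|+|v_k^Tw^+|+|v_k^Tw^-| .$$

Apply $H$ to $g_k=-d_k+\beta_{k-1}d_{k-1}$, and use $Hd_j=y_j/\alpha_j+O(\|x_j\|^2)$ and (3.9). This gives

$$\varepsilon_k\lesssim\eta_k/(q_{k-2}q_{k-1}). \tag{3.10}$$

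With $R=(H-\lambda I)^{-1}$, consider the rational functions of $\lambda$

$$Q_k=v_k^TRv_k,\qquad P_k=\hat b_kv_k^TRv_{k+1},\qquad J_k=\hat b_k^2Q_kQ_{k+1}+P_k(1-P_k).$$

Fix $2n+1$ real points outside the spectrum of $H$, and let $\|J_k\|$ be the maximum of $|J_k|$ on them. Then $\|J_k\|\lesssim q_k$, and $\|J_k\|=0$ only if $J_k\equiv0$. At these points,

$$R(w^++w^-)=v_k+(\lambda-\hat a_k)Rv_k+O(\varepsilon_k),\qquad P_{k-1}+P_k=1+(\lambda-\hat a_k)Q_k+O(\varepsilon_k). \tag{3.11}$$

It follows that

$$J_k-J_{k-1}=Q_k(w^+-w^-)^TR(w^++w^-)+(P_k-P_{k-1})(1-P_k-P_{k-1})=O(\varepsilon_k). \tag{3.12}$$

For the moment, regard the $v_j$ as arbitrary unit vectors and the $\hat a_j,\hat b_j$ as arbitrary numbers in a fixed compact interval. We claim that

$$\|J_k\|+\varepsilon_{k-n+1}+\dots+\varepsilon_k=0\quad\Longrightarrow\quad\hat b_{k-n}\cdots\hat b_{k-1}=0 .$$

Indeed, (3.11) and (3.12) are then exact, and $J_{k-n}=\dots=J_k=0$. The rational functions $W_j=P_j/Q_j$ have degree at most $n-1$ and are finite at infinity. For $k-n\le j<k$, the equations $J_j=0$ and (3.11) give $\hat b_j^2=W_j(\lambda-\hat a_{j+1}-W_{j+1})$. If $\hat b_j\ne0$, then $\deg W_j=\deg W_{j+1}+1$. This cannot occur $n$ times in succession, which proves the claim.

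We now use the Łojasiewicz inequality ([3, Corollary 2.6.7]): if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\phi^{-1}(0)\subseteq\psi^{-1}(0)$, then some power of $|\psi|$ is bounded by a constant multiple of $|\phi|$. Return to the run and put $\underline q_k=\min\{q_j:\ k-n-1\le j\le k\}$. By the claim and (3.10), there is $p\ge2$ with

$$\underline q_k^{\,p}\lesssim\|J_k\|+\eta_k\underline q_k^{-2}.$$

Suppose that $\underline q_k\ge k^{-1/(4p)}$ for infinitely many $k$, and take such a $k$ large. Then $\|J_k\|\ge2ck^{-1/4}$. Assume inductively that $\|J_i\|\ge ck^{-1/4}$ for $k\le i<j$. Then $q_i\gtrsim k^{-1/4}$ for $k-1\le i<j$, and (3.10) and (3.12) give

$$\|J_j-J_k\|\lesssim k^{1/2}\sum_{i>k}\eta_i\lesssim k^{-1/2}.$$

So the induction continues for all $j$, and (L) holds.

Otherwise $\underline q_k<k^{-1/(4p)}$ for all large $k$. Since the $q_k$ are bounded, multiplying them in blocks of length $n+2$ gives (S). □

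Write $\beta^-=\max\{-\beta,0\}$. Since $g_{k+1}^Ty_k\ge-\|g_k\|^2/4$, relations (2.8) and (3.8) give $\beta_k\ge-1/2-O(\eta_k)$. Together with (3.9), this shows that for some $N$ and all large $k$,

$$1/N\le\alpha_k\le N,\qquad-2/3\le\beta_k\le N,\qquad|\beta_k|\,\beta_{k+1}^-\le N\eta_k. \tag{3.13}$$

These inequalities take the place of a truncation of $\beta_k$.

LEMMA 3.4. *Let $Hu=-\lambda u$ with $\lambda>0$ and $\|u\|=1$.*

*(i) Let any coefficients satisfy (3.13) for $k\ge K$, where $K$ is large in terms of $N$ and $\lambda$. Then the solution of*

$$U_{k+1}=U_k+\alpha_kp_k,\qquad p_{k+1}=\lambda U_{k+1}+\beta_kp_k,\qquad(U_K,p_K)=(1,\lambda)$$

*satisfies $U_k\ge1$ for all $k\ge K$.*

*(ii) Along the run, $|u^Tx_k|+|u^Td_k|\lesssim\tau^k\|x_k\|$ for some $\tau\in(0,1)$.*

PROOF. Define $\zeta_K=1$ and $\zeta_{k+1}=1+\beta_k\zeta_k/(1+\lambda\alpha_k\zeta_k)$. By induction,

$$\zeta_{k+1}\le1+\frac N\lambda|\beta_k|,\qquad \zeta_{k+1}\ge1-\beta_k^-\zeta_k\ge\frac13-\frac{N^2\eta_{k-1}}\lambda\ge\frac14 .$$

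The solution in (i) satisfies $p_k=\lambda\zeta_kU_k$ and $U_{k+1}=(1+\lambda\alpha_k\zeta_k)U_k$. This proves (i).

For (ii), put $U_k=u^Tx_k$ and $w_k=u^Td_k-\lambda\zeta_kU_k$. Then (1.1) gives

$$U_{k+1}=(1+\lambda\alpha_k\zeta_k)U_k+\alpha_kw_k,\qquad w_{k+1}=\frac{\beta_kw_k}{1+\lambda\alpha_k\zeta_k}+O(\|x_{k+1}\|^2).$$

By (2.8),

$$\frac{|w_{k+1}|}{\|d_{k+1}\|}\le(1-c)\frac{|w_k|}{\|d_k\|}+O(\|x_{k+1}\|),$$

so $|w_k|/\|d_k\|$ decays geometrically. Also $|U_k|\le|U_{k+1}|+\alpha_k|w_k|$ and $U_k\to0$, whence $|U_k|\lesssim\sum_{j\ge k}|w_j|$. Lemma 3.2 now gives (ii). □

We turn to the probabilistic part of the analysis. Put $X_k=(x_k,d_k)$ and

$$S_{\alpha,\beta}(x,d)=\big(x+\alpha d,\ -\nabla f(x+\alpha d)+\beta d\big).$$

For $\beta\ne0$, this is a diffeomorphism of $\mathbb R^{2n}$ with Jacobian determinant $\beta^n$.

LEMMA 3.5. *Under A1–A3, if $X_k$ has a density, then $g_{k+1}\ne0$ almost surely and $X_{k+1}$ has a density.*

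PROOF. The conditional law of $\alpha_k$ is absolutely continuous, so $(x_{k+1},d_k)$ has a density. There are only countably many nondegenerate stationary points. Hence $g_{k+1}\ne0$ and $g_{k+1}^Td_k\ne0$ almost surely. Then $\beta_k$ is a nonconstant affine function of $\rho_k$, and so $(X_k,\alpha_k,\beta_k)$ has a density. Fubini's theorem, applied to $X_{k+1}=S_{\alpha_k,\beta_k}(X_k)$, completes the proof. □

We can now prove the first convergence theorem.

THEOREM 3.6. *Suppose that Assumptions A1–A3 hold. Consider the method of Section 2 with constants satisfying (2.5). Suppose that $(x_0,d_0)$, or more generally $X_{k_0}$ for some fixed $k_0$, has a density. Then, with probability one, $\{x_k\}$ converges R–linearly to a point $x^*$ such that $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite.*

PROOF. By Lemmas 3.1, 3.2 and 3.5, the run is almost surely infinite and converges R–linearly to one of countably many nondegenerate stationary points. Fix one with a negative Hessian eigenvalue, move it to the origin, and take $u,\lambda$ as in Lemma 3.4. We show that $x_k\to0$ has probability zero.

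*Step 1: uniform constants.* For an integer $N\ge2$ put $\tau=1-1/N$. Let $\mathcal R_k$ be the set of $(x,d)$ such that

$$0<\|x\|\le N\tau^k,\qquad\|d\|\le N\|x\|,\qquad\min\{d^THd,\,-x^THd\}\ge\|x\|^2/N,$$

$$|u^Tx|+|u^Td|\le N\tau^k\|x\|.$$

Call a path *admissible from $K$* if, for every $k\ge K$, it satisfies $X_k\in\mathcal R_k$, (3.13), and one further condition. That condition is (3.16) in case (S) and (3.18) in case (L). Let $E$ be the event that the run is admissible from $N$. By Lemmas 3.2–3.4, countably many such events cover the event $x_k\to0$. It suffices to show that $\mathbb P(E)=0$. All constants below are deterministic.

*Step 2: a model for the coefficients.* Let $P=I-uu^T$ in case (S) and $P=I$ in case (L), and put $\hat H=HP$. Define

$$\alpha^0=-\frac{x^T\hat Hd}{d^T\hat Hd},\qquad\beta^0=\frac{(x+\alpha^0d)^T\hat H^2d}{d^T\hat Hd},\qquad\chi=\frac{\alpha^0\|\hat Hd\|^2}{d^T\hat Hd}.$$

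These functions depend only on $PX=(Px,Pd)$ and are homogeneous of degree zero. On $\mathcal R_k$ with $k$ large, $\alpha^0\asymp\chi\asymp1$. The *model process* is $X_{k+1}=S_{\alpha_k,\beta_k}(X_k)$ with

$$\alpha_k=(1+\kappa_k)\alpha^0(X_k),\qquad\beta_k=\beta^0(X_k)+\kappa_k(1-\rho_k)\chi(X_k). \tag{3.14}$$

This $\beta_k$ is the value of (2.2) for the quadratic $x^T\hat Hx/2$ when $\nu_k=0$. The map $S_{\alpha,\beta}$ still uses the true gradient.

Condition the actual method on a history with $X_k\in\mathcal R_k$, where $k$ is large. Its trial steplength is accepted for every $\kappa_k$, as in Lemma 3.2. Thus $\alpha_k$ is uniform on an interval of length $\asymp\eta_k$. Given $\alpha_k$, the parameter $\beta_k$ is uniform on an interval of length $\asymp\eta_k^2$. By (2.6) and (3.2), the endpoints of both intervals differ by $O(\tau^{rk})$ from those for (3.14).

So the two conditional laws of $(\alpha_k,\beta_k)$ are at total variation distance $O(\tau^{rk}\eta_k^{-2})$, which is summable. Let $\varphi_K(X)$ be the probability that the model, started from $X$ at time $K$, is admissible from $K$. Coupling the two processes one step at a time gives

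$$\mathbb P(E\cap G)\le\mathbb E\big[\mathbf 1_G\,\varphi_K(X_K)\big]+o(1)\qquad(K\to\infty), \tag{3.15}$$

uniformly over the events $G$ determined by the history up to $X_K$.

*Step 3: case (S).* Here the further condition is

$$\|x_k\|\le\varrho_k:=e^{-(k\log k)/N}. \tag{3.16}$$

Fix $(\kappa_k,\rho_k)_{k\ge K}$. Consider two model paths, admissible from $K$, with $X_K-X_K'=w(u,\lambda u)$ for some $w\in\mathbb R$. Put $W_k=X_k-X_k'$. With the coefficients of the first path, let

$$L_k(x,d)=\big(x+\alpha_kd,\ -H(x+\alpha_kd)+\beta_kd\big).$$

By homogeneity, $|\alpha_k-\alpha_k'|+|\beta_k-\beta_k'|\lesssim\|PW_k\|/\|X_k'\|$. Together with A2, this gives

$$\|W_{k+1}-L_kW_k\|\lesssim\|PW_k\|+\varrho_K\|W_k\| .$$

Let $\bar W_k=L_{k-1}\cdots L_KW_K$. Since $P\bar W_k=0$,

$$\|W_{k+1}-\bar W_{k+1}\|\lesssim\|W_k-\bar W_k\|+\varrho_K\|\bar W_k\| .$$

The maps $L_k$ are uniformly bounded. Hence $\|W_k-\bar W_k\|\le\varrho_KA^{k-K}|w|$ for a constant $A>1$. By Lemma 3.4(i), the $x$–part of $\bar W_k$ has norm at least $|w|$. Choose

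$$k=K+\lfloor\log(1/(2\varrho_K))/\log A\rfloor\gtrsim K\log K .$$

Then $|w|/2\le\|x_k-x_k'\|\le2\varrho_k\le e^{-cK\log^2K}$.

The admissible initial states form a bounded set, and we have bounded the diameter of its intersection with every line parallel to $(u,\lambda u)$. Applying Fubini's theorem and averaging over $(\kappa_k,\rho_k)$, we obtain

$$\int\varphi_K(X)\,dX\lesssim e^{-cK\log^2K}. \tag{3.17}$$

Next we bound the density of $X_K$. Fix a large $K_0$ and a number $D$, and let $\pi$ be the density of $X_{K_0}$. Let $G$ be the event that $\pi(X_{K_0})\le D$ and that $X_k\in\mathcal R_k$ and $|\beta_k|\ge\eta_k^3$ for $K_0\le k<K$. At each of these steps, $(\alpha_k,\beta_k)$ lies in a fixed bounded set and has conditional density $O(\eta_k^{-3})$. The Jacobian determinant of $S_{\alpha_k,\beta_k}$ is at least $\eta_k^{3n}$ in modulus. So the law of $X_K$, restricted to $G$, has density at most

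$$D\prod_{K_0\le k<K}O(\eta_k^{-3-3n})=De^{O(K\log K)}.$$

By (3.15) and (3.17), $\mathbb P(E\cap G)\to0$ as $K\to\infty$. When $X_k\in\mathcal R_k$, the conditional probability of $|\beta_k|<\eta_k^3$ is $O(\eta_k)$. Therefore

$$\mathbb P(E)\le\mathbb P\big(\pi(X_{K_0})>D\big)+O\Big(\sum_{k\ge K_0}\eta_k\Big).$$

Letting $D\to\infty$ and then $K_0\to\infty$ gives $\mathbb P(E)=0$.

*Step 4: an invariant measure for case (L).* Now $\hat H=H$. Let

$$F(x,d)=(x',\,-Hx'+\beta^0d),\qquad x'=x+\alpha^0d .$$

Writing $w=d+Hx$, define

$$\Sigma=\{x^THw=0,\ d^THw=0,\ w^THw>0\},\qquad\Sigma'=\Sigma\cap\{d^THd>0,\ x'\ne0\}.$$

On $\Sigma$ we have $x\neq0$. In the coordinates $(x,p)$ with $p=d/\|Hx\|^2$, consider the map

$$T(x,p)=\Big(\tilde x,\ p-\frac{H\tilde x}{\|H\tilde x\|^2}\Big),\qquad\tilde x=x+\frac p{p^THp}.$$

It is a composition of two shears. Hence it is a diffeomorphism from its domain onto its image and preserves $dx\,dp$. Direct substitution shows that it also preserves

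$$N_1=x^THp,\qquad N_2=\|Hx\|^2p^THp+x^TH^2p .$$

The two equations defining $\Sigma$ read $N_1=-1$ and $N_2=0$. Their differentials are independent on $\Sigma$. Indeed, moving $p$ along $Hx$ changes $N_1$, while moving it along $w$ fixes $N_1$ and changes $N_2$ at the rate $w^THw>0$. So $\Sigma$ is a manifold of dimension $2n-2$, carrying the smooth positive measure $\mu=dx\,dp/(dN_1\,dN_2)$. This measure is preserved by $T$ and by the dilations $X\mapsto sX$, $s>0$.

On $\Sigma'$ we have $\alpha^0=\|Hx\|^2/d^THd$ and $(Hx')^THx=0$. Hence $\beta^0=\|Hx'\|^2/\|Hx\|^2>0$ and $F=T$ there. By the definitions of $\alpha^0$ and $\beta^0$, the map $F$ sends a whole neighborhood of $\Sigma'$ into $\Sigma$. Therefore $\Pi=T^{-1}\circ F$ is a smooth retraction of a neighborhood of $\Sigma'$ onto $\Sigma'$. It commutes with dilations and leaves $d/\|d\|$ unchanged. In particular, $d/\|d\|$ is a submersion from $\Sigma'$ to the unit sphere.

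In case (L), (3.9) gives $\beta_k\gtrsim1$. By (3.3) and (3.8), all cluster points of $X_k/\|x_k\|$ then lie in $\Sigma'$. So they lie in one member $\Gamma$ of a fixed countable exhaustion of $\Sigma'\cap\{\|x\|=1\}$ by compact sets. The further condition in this case is

$$X_k\in\mathcal U,\qquad\|x_k\|\ge N^{-k}, \tag{3.18}$$

where $\mathcal U$ is a dilation invariant neighborhood of $\Gamma$, chosen as follows.

Identify $X$ with $(\log\|x\|,X/\|x\|)\in\mathbb R^{2n+1}$, so that dilations become translations, and denote distances in this space by $|\cdot|$. By compactness of $\Gamma$, we can take $\mathcal U$ so small that the following properties hold on a larger neighborhood of $\mathcal U\cup\Pi\mathcal U$. The maps $F$ and $\Pi$ have bounded first and second derivatives, and $T$ is bi–Lipschitz. Moreover, on sufficiently small pieces of the level sets of $(N_1,N_2)$,

$$|X-X'|\le2|\Pi X-\Pi X'|. \tag{3.19}$$

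*Step 5: conclusion of case (L).* Fix a large $K$ and fix $(\kappa_k,\rho_k)_{k\ge K}$. Let $F_k$ be the $k$th map of the model. Let $\mathcal A_K$ be the set of admissible initial states in one of the pieces above, and put $\mathcal A_{k+1}=F_k\mathcal A_k$.

On balls of a fixed radius about the points of $\mathcal A_k$, the difference $F_k-F$ and its first derivatives are $O(\eta_k)$, by (3.14) and A2. On these balls $\Pi F=F$. Put $\Psi_k=T^{-1}\Pi F_k$. It follows that, on $\mathcal A_k$, both $\Psi_k-\Pi$ and $F_k-\Pi F_k$ have size and Lipschitz constant $O(\eta_k)$.

If (3.19) holds on $\mathcal A_k$, then

$$|\Psi_kX-\Psi_kX'|\ge(1-O(\eta_k))\,|\Pi X-\Pi X'|\qquad(X,X'\in\mathcal A_k). \tag{3.20}$$

Since $T$ is bi–Lipschitz, $|\Pi F_kX-\Pi F_kX'|\gtrsim|X-X'|$. Consequently

$$|F_kX-F_kX'|\le(1+O(\eta_k))\,|\Pi F_kX-\Pi F_kX'| .$$

By induction, (3.19) and (3.20) hold on every $\mathcal A_k$.

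The map $\Psi_kX\mapsto\Pi X$ thus has Lipschitz constant $1+O(\eta_k)$ and moves points by $O(\eta_k)$. The density of $\mu$ with respect to Hausdorff measure is smooth, positive and dilation invariant. As $T\Psi_k\mathcal A_k=\Pi\mathcal A_{k+1}$, we conclude that

$$\mu(\Pi\mathcal A_k)\le(1+O(\eta_k))\,\mu(\Psi_k\mathcal A_k)=(1+O(\eta_k))\,\mu(\Pi\mathcal A_{k+1}).$$

On $\Pi\mathcal A_k$ we have $\big|\log\|x\|\big|\lesssim k$ and $|u^Td|/\|d\|\lesssim\tau^k$. Since $d/\|d\|$ is a submersion, $\mu(\Pi\mathcal A_k)\lesssim k\tau^k\to0$. Because $\sum\eta_k<\infty$, it follows that $\mu(\Pi\mathcal A_K)=0$.

By (3.19), $\mathcal A_K$ is a null subset of its level set. By the coarea formula, the admissible initial states form a Lebesgue null set. Hence $\varphi_K=0$ almost everywhere. Since $X_K$ has a density, (3.15) gives $\mathbb P(E)=0$. □

REMARK 3.7. By (3.2) and Lemma 3.2, $t_k\lesssim1/M_k$ is bounded along every run. So the runs considered here satisfy the hypotheses on $t$, descent and steplengths in [2, Theorem 3.2]. In [2, Remark 3.3], this bound on $t_k$ was derived from uniform convexity.

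## 4. Convergence from the steepest descent starting direction

We now fix $x_0$ and take $d_0=-g_0$, as in [2]. Call an affine subspace $V$ *invariant* if $\nabla f(x)$ is parallel to $V$ for every $x\in V$. Let $V(x_0)$ be the intersection of all invariant affine subspaces containing $x_0$. It is invariant, and no method whose steps are linear combinations of its computed gradients can leave it. We show that this is the only obstruction under the following assumption.

Assumption A4: The function $f$ is real analytic on $\mathbb R^n$, and at every stationary point in $\mathcal L$ the eigenvalues of the Hessian are simple and nonzero.

We use two classical facts.

- For a Lie algebra of real analytic or holomorphic vector fields, the dimension of the space of their values at a point, called the *rank*, is constant along the integral curves of these fields ([15]).
- The tangent cone of a complex analytic set at a point has the same dimension as the set at that point ([22]).

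Let $\mathfrak g$ be the Lie algebra generated by the following vector fields in the variables $(x,d)$:

$$Z_1=(d,0),\qquad Z_2=(0,d),\qquad Z_3=(0,\nabla f(x)).$$

The fields $Y_j$ in the next proof are symmetric products, as used by Lewis and Murray ([11]) for mechanical control systems.

LEMMA 4.1. *Suppose that A1 and A4 hold and that $V(x_0)=\mathbb R^n$. Then $\mathfrak g$ has rank $2n$ at $(x_0,0)$.*

PROOF. We have $[Z_3,Z_1]=(\nabla f,\,-\nabla^2f\,d)$. Taking repeated brackets with this field shows that $\mathfrak g$ contains the fields $(0,Y_j(x))$, where

$$Y_1=\nabla f,\qquad Y_{j+1}=\tfrac12\big(DY_j\,\nabla f+\nabla^2f\,Y_j\big).$$

Their brackets with $Z_1$ take the values $(Y_j(x),0)$ at $(x,0)$. So the rank at $(x,0)$ is $2n$ whenever the span $\mathcal D(x)$ of the vectors $Y_j(x)$ has dimension $n$.

Suppose that the rank at $(x_0,0)$ is less than $2n$. Let $x(t)$ solve $\dot x=-\nabla f(x)$ with $x(0)=x_0$. Then $(x(t),0)$ is an integral curve of $-[Z_3,Z_1]$, so the rank is less than $2n$ along it. By A1, $x(t)$ accumulates at a stationary point in $\mathcal L$. Take this point as the origin and let $H$ be the Hessian there. By induction,

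$$Y_j(x)=H^jx+O(\|x\|^2). \tag{4.1}$$

If a vector $v$ has at least $m$ nonzero coordinates in an eigenbasis of $H$, then $Hv,\dots,H^mv$ are linearly independent, by A4 and the Vandermonde determinant.

Extend $f$ holomorphically to a ball $\mathcal B\subset\mathbb C^n$ about the origin, and take all spans over $\mathbb C$. Let $\mathcal N$ be the analytic set of those $x\in\mathcal B$ for which the rank at $(x,0)$ is less than $2n$. By (4.1), $\mathcal N\ne\mathcal B$. We claim that

$$x\in\mathcal N,\quad v\in\mathcal D(x),\quad x+v\in\mathcal B\quad\Longrightarrow\quad x+v\in\mathcal N. \tag{4.2}$$

Indeed, flows of fields in $\mathfrak g$ lead from $(x,0)$ to $(x,v)$, then to $(x+v,v)$, and then to $(x+v,sv)$ for every $s>0$. The set where the rank is less than $2n$ is closed, so we may let $s\to0$.

Let $\mathcal N'$ be an irreducible component of $\mathcal N$ through the origin, of dimension $m$ with $1\le m<n$. Its tangent cone at the origin has dimension $m$, so it contains a vector with at least $m$ nonzero coordinates in the eigenbasis. By (4.1), $\dim\mathcal D(x)\ge m$ at some point of $\mathcal N'$, and hence on a dense open subset of $\mathcal N'$.

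Take a regular point $x$ of this subset that lies in no other component. By (4.2), $\mathcal N'$ coincides near $x$ with $x+\mathcal D(x)$. By irreducibility, $\mathcal N'$ is the intersection of $\mathcal B$ with this affine subspace. Since $\nabla f(x)\in\mathcal D(x)$ and such points $x$ are dense, $\nabla f$ is parallel to the subspace throughout $\mathcal N'$. The real points of the subspace therefore form a proper affine subspace of $\mathbb R^n$, which is invariant by analyticity. A component of dimension zero through the origin is $\{0\}$, which is invariant as well.

These components cover $\mathcal N$ near the origin. So some point $x(t)$ lies in a proper invariant affine subspace. By uniqueness for the gradient flow, so does $x_0$. This contradicts $V(x_0)=\mathbb R^n$. □

THEOREM 4.2. *Suppose that Assumptions A1 and A4 hold. Consider the method of Section 2 with constants satisfying (2.5), started at any $x_0$ with $g_0\neq0$ and with $d_0=-g_0$. Then, with probability one, $\{x_k\}$ converges R–linearly to a stationary point of $f$ at which the Hessian of $f|_{V(x_0)}$ is positive definite.*

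*For a stationary point $\bar x$, let $E^+(\bar x)$ be the span of the eigenvectors of $\nabla^2f(\bar x)$ with positive eigenvalues. The limit is almost surely a strict local minimizer of $f$, provided that $x_0$ lies in none of the finitely many proper affine subspaces $\bar x+E^+(\bar x)$, where $\bar x\in\mathcal L$ is a stationary point that is not a local minimizer.*

PROOF. The run coincides with the run for $f|_{V(x_0)}$. A stationary point of this restriction is stationary for $f$, and the Hessian there maps the direction space of $V(x_0)$ into itself. So the restriction inherits A1 and A4. For the first assertion we may thus assume that $V(x_0)=\mathbb R^n$. By Theorem 3.6, it suffices to show that some $X_k$ has a density.

The analytic function $\alpha\mapsto\nabla f(x_j+\alpha d_j)^Td_j$ is nonzero at $\alpha=0$, so it has at most countably many zeros. Hence $g_{j+1}^Td_j\ne0$ almost surely. As in Lemma 3.5, the vector $(\alpha_0,\beta_0,\dots,\alpha_{k-1},\beta_{k-1})$ then has a density. Let $\Phi_k:\mathbb R^{2k}\to\mathbb R^{2n}$ be the analytic map that sends this vector to $X_k$. If $\Phi_k$ has rank $2n$ at one point, then it is a submersion almost everywhere, and $X_k$ has a density.

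To find such a point we use a maximal rank argument, familiar from control theory (compare [8]). Let $m$ be the largest rank of any $\Phi_k$ at parameters with all $\beta_j>0$. Appending a step does not lower the rank. So we may choose $k\ge1$ and an open set of such parameters on which $\Phi_k$ has rank $m$ and whose image is an $m$–dimensional manifold $\mathcal M$.

Differentiation with respect to the last parameter $\beta_{k-1}$ shows that $Z_2+Z_3$ is tangent to $\mathcal M$. Now append one more step. Since

$$S_{0,1}^{-1}S_{\alpha,\beta}(x,d)=(x+\alpha d,\ \beta d),$$

differentiation at $(\alpha,\beta)=(0,1)$ and the maximality of $m$ show that $Z_1$ and $Z_2$ are tangent to $\mathcal M$. Hence every field in $\mathfrak g$ is tangent to $\mathcal M$. The points of $\mathcal M$ are reached from $(x_0,0)$ by flows of $Z_1$, $Z_2$ and $Z_3$. By Lemma 4.1, $\mathfrak g$ has rank $2n$ at these points. Thus $m=2n$, which proves the first assertion.

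For the second assertion, let $x^*$ be the limit. Almost surely, the direction space of $V(x_0)$ is spanned by eigenvectors of $\nabla^2f(x^*)$ with positive eigenvalues. Hence $x_0\in x^*+E^+(x^*)$. By A1 and A4, $\mathcal L$ contains only finitely many stationary points. □

REMARK 4.3. The restriction to $V(x_0)$ cannot be removed. The function $f(s,t)=s^2+(t^2-1)^2$ satisfies A1 and A4, and from $x_0=(1,0)$ the method stays on the line $t=0$ and converges to the saddle point at the origin. On the other hand, if $f$ has no proper invariant affine subspace of positive dimension, then Theorem 4.2 gives a strict local minimizer from every nonstationary starting point.

## 5. Conclusions

With a random Wolfe steplength and a random Dai–Liao parameter, the EDL method has a second order convergence guarantee that needs no restart, truncation or added noise vector. Under (2.5) and Assumptions A1–A3, a starting pair with a density leads almost surely to a strict local minimizer at an R–linear rate. Under Assumption A4, the same holds for $d_0=-g_0$ and every nonstationary starting point outside finitely many explicit affine subspaces.

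The results are asymptotic and give no bound on the time needed to leave the neighborhood of a saddle point. They do not cover degenerate stationary points. They also do not cover exponents $r\ge2/3$, which include the values used in the experiments of [2].
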